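# Unconditional Lower Bounds for Certifying Stochastic Non-Dominance in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of certifying that a policy in a known Markov decision process (MDP) with $d$ objectives is not dominated in the $k$th-order lower-orthant sense. Consider episodic MDPs of description length $N$ with integer returns in $[0,W]^d$, and let competing policies use the accumulated reward. For every fixed $d,k\ge1$, we prove that certification is EXPTIME-hard and that no deterministic multitape Turing machine performs it in time $\mathrm{poly}(N)\,W^{d-\eta}$, for any $\eta>0$. No complexity hypothesis is needed. For $k\le2$, linear programming takes time $\mathrm{poly}(N)\,W^{O(d)}$, so the problem is EXPTIME-complete. For $k=1$, certifying that no policy dominates by a margin $\epsilon$ in normalized return is likewise impossible in time $\mathrm{poly}(N)\,\epsilon^{-(d-\eta)}$. For every $k$, EXPTIME-hardness persists under an additive tolerance written in binary. Finally, with an infinite discounted horizon and two objectives, dominance between two stationary policies is undecidable, even up to an arbitrary constant factor.

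## 1 INTRODUCTION

Multi-objective reinforcement learning (MORL) often has to recommend a policy before the user's trade-offs and attitude to risk are known. Stochastic dominance (SD) suits this situation, because a policy that dominates the incumbent is at least as good for a whole class of utilities. The basic algorithmic task is then to find such an improvement or to certify that none exists.

Kaya et al. [2026] pose this task for the multivariate $k$th-order lower-orthant order, which they choose for its tractability. Their ORDO algorithm minimizes the largest dominance violation over all orthants. Its smooth variant enumerates a grid whose size is exponential in the number of objectives. Their analysis leaves the cost of certification open, because the certificate they define holds for every policy (Proposition 3.2). We ask what an informative certificate costs, and whether any algorithm can avoid the grid.

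We prove that, for exact certificates, no deterministic algorithm can. This is unusual for a planning problem with a short horizon. Expected-utility maximization, chance constraints, and even partially observed planning can all be solved in polynomial space at such horizons. An unconditional superpolynomial lower bound for any of them would therefore separate P from PSPACE. SD admits such a bound because it imposes exponentially many constraints on one policy.

**Overview.** We make a short episode execute one randomly chosen move of an exponentially long game. Each position of the game owns a small cell of the return space. Accepting a move improves the return distribution in the cell of its source and worsens it in the cells of its targets. Dominance forbids a net loss in any cell, and the net gains sum to zero. The acceptance probabilities must therefore obey flow conservation at every position, which is possible exactly when the game can be won surely.

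**Theory and algorithms.** A B-spline identity keeps the cells from interfering at any order $k$. To obtain the exponent $d$, we simulate $2^n$ computation steps by a game with only $2^n\mathrm{poly}(n)$ positions. A second simulation, based on the sum-check protocol, tolerates small violations. The upper bounds use the standard linear program on states augmented by the accumulated reward.

**Contributions.** The first three results concern episodic MDPs, competitors that may use the accumulated reward, and deterministic multitape Turing machines.

- For all fixed $d,k\ge1$, exact certification with integer returns in $[0,W]^d$ is EXPTIME-hard and impossible in time $\mathrm{poly}(N)W^{d-\eta}$. This holds even if any improvement is promised to be large (Theorem 4.1).
- For $k=1$ and returns in $[0,1]^d$, the optimal exponent of $1/\epsilon$ for certification up to a margin $\epsilon$ lies between $d$ and $O(d)$ (Theorem 4.3 and Proposition 4.5).
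- For all $d,k\ge1$, the optimum of the ORDO objective on an interior box cannot be computed to accuracy $\epsilon$ in time $\mathrm{poly}(N,\log(1/\epsilon))$ (Theorem 4.4).
- For infinite discounted horizons, dominance between two stationary policies is undecidable at every order. With two objectives, this persists under any constant multiplicative slack (Theorem 5.1).

## 2 RELATED WORK

Optimization under SD constraints goes back to Dentcheva and Ruszczyński [2003]. Haskell and Jain [2013] give linear programs for MDPs in which the constraint concerns the distribution of per-step rewards. Our constraints concern the total return. Cen et al. [2026] use non-dominatedness as an optimality criterion and prove convergence in a univariate concave setting with an additive tolerance. Multivariate dominance criteria for MORL are developed by Röpke et al. [2023] and Kaya et al. [2026]. Pires et al. [2025] optimize return distributions by dynamic programming on reward-augmented states.

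The closest lower bounds concern explicitly listed probability thresholds. Haase and Kiefer [2015] show that one chance constraint on accumulated cost is PSPACE-complete in acyclic MDPs. Randour et al. [2017] give PSPACE lower bounds for multidimensional percentile queries. EXPTIME-hardness is known when trajectories can be exponentially long, through cycles [Haase and Kiefer, 2015] or a horizon written in binary [Balaji et al., 2019]. With a short horizon, even partial observation gives only PSPACE-completeness [Papadimitriou and Tsitsiklis, 1987]. To our knowledge, neither EXPTIME-hardness nor an unconditional exponential lower bound was known for SD in episodic MDPs.

Our proofs combine a new embedding with classical tools. These are alternation [Chandra et al., 1981], multiscale tape simulation [Hennie and Stearns, 1966, Pippenger and Fischer, 1979], and layer-by-layer sum-checking [Lund et al., 1992, Goldwasser et al., 2015]. Adachi et al. [1984] derived unconditional polynomial lower bounds for combinatorial games from the time hierarchy. The pair of distributions in Lemma A.2 is a tensor form of the lotteries used in risk apportionment [Eeckhoudt and Schlesinger, 2006].

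For infinite horizons, matching a prescribed distribution of traces is undecidable [Fijalkow et al., 2020]. Theorem 5.1 is a short reduction from the undecidability theorem of Chistikov et al. [2022], which supplies the multiplicative gap.

## 3 PRELIMINARIES

An MDP has finitely many states and actions, an initial state, and a rational discount $\gamma\in(0,1]$. Each state-action pair has a finitely supported rational law for the next state and the reward vector in $\mathbb{R}^d_{\ge0}$. Policies may be randomized and history dependent. The return of $\pi$ is $R^\pi:=\sum_{t<H}\gamma^tr_t$. Except in Section 5, the horizon $H$ is finite and written in unary.

An *instance* consists of an MDP, a Markov incumbent $\pi_0$, and a box $M=[0,W]^d$ containing all returns. Its bit length is $N$. It is *integral* if $W$ and all coordinates of the possible discounted rewards $\gamma^tr_t$ are integers.

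An *algorithm* is a deterministic multitape Turing machine. In polynomially equivalent models, the exponent $d-\eta$ in our bounds becomes $\Omega(d)$. We write $\mathbf 1$ for the all-ones vector and $(u)_+=\max\{u,0\}$. We read $(u)_+^0$ as the indicator of $u\ge0$.

**Definition 3.1** (Dominance)**.** With $c_k:=(k-1)!^{-d}$, the $k$th-order cumulative distribution function (cdf) and the dominance gap are

$$F_X^k(m):=c_k\,\mathbb{E}\prod_{i=1}^d(m_i-X_i)_+^{k-1},\qquad \mathcal{L}_k(X,Y,m):=F_X^k(m)-F_Y^k(m). \tag{1}$$

We write $X\succeq_kY$ if $\mathcal{L}_k(X,Y,m)\le0$ on $M$. We write $X\succeq_{\rm st}Y$ if some coupling has $X\ge Y$ almost surely.

The order $\succeq_{\rm st}$ is dominance for all increasing utilities, and it implies every $\succeq_k$. Kaya et al. [2026, Definition 3.3] call $\pi_0$ $\epsilon$-almost non-dominated if $\max_{m\in M}\mathcal{L}_k(R^\pi,R^{\pi_0},m)\ge-\epsilon$ for all $\pi$.

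**Proposition 3.2** (Degeneracy on the full box)**.** *Every policy has this property, for every $k\ge1$ and $\epsilon\ge0$.*

*Proof.* For $k\ge2$, both cdfs vanish at $m=0$. For $k=1$, both equal one at $m=W\mathbf 1$. □

We therefore use the following informative notions.

**Definition 3.3** (Certificates)**.** The incumbent is *non-dominated* if no policy has $\mathcal{L}_k(R^\pi,R^{\pi_0},\cdot)\le0$ on $M$ with strict inequality somewhere. For $W=1$, its *first-order margin* and its *interior value* are

$$\begin{aligned}\operatorname{mar}(\pi_0)&:=\sup\{s:\ \mathcal{L}_1(R^\pi,R^{\pi_0}+s\mathbf 1,\cdot)\le0\text{ on }\mathbb{R}^d\text{ for some }\pi\},\\ \phi_k^*&:=\inf_\pi\ \max_{m\in[1/4,3/4]^d}\mathcal{L}_k(R^\pi,R^{\pi_0},m).\end{aligned} \tag{2}$$

The condition $\phi_k^*\ge-\epsilon$ is the ORDO certificate with the degenerate boundary removed. It parallels the restriction to an interval in Cen et al. [2026].

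## 4 THE COST OF A CERTIFICATE

Our main theorem shows that it is hard even to tell a large improvement in the strongest order from the absence of any improvement in order $k$. The theorems of this section hold for every fixed rational $\gamma\in(0,1]$.

**Theorem 4.1** (Exact certification)**.** *Fix $d,k\ge1$. Consider integral episodic instances that are promised to satisfy one of the following.*

- *(Yes) Some policy has $R^\pi\succeq_{\rm st}R^{\pi_0}$ and $\mathbb{E}R^\pi\ge\mathbb{E}R^{\pi_0}+\frac W4\mathbf 1$.*
- *(No) Every policy with $R^\pi\succeq_kR^{\pi_0}$ has the same return distribution as $\pi_0$.*

*Then:*

1. *Distinguishing the two cases is EXPTIME-hard.*
2. *For all $C,\eta>0$, no algorithm distinguishes them in time $O(N^CW^{d-\eta})$.*
3. *If $d$ is part of the input and $W=8(k+1)$, no algorithm distinguishes them in time $O(N^C2^{(1-\eta)d})$.*

The hard instances have at most two actions per state and horizon $O(d\log W)$. The improving policy uses only the current state and the accumulated reward. The theorem applies to every order between $\succeq_{\rm st}$ and $\succeq_k$. For $d=1$, it covers classical first- and second-order SD.

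**Corollary 4.2** (Scalarization does not suffice)**.** *Unless PSPACE $=$ EXPTIME, the problem of Theorem 4.1 cannot be solved in polynomial time with an oracle for $\max_\pi\mathbb{E}u(R^\pi)$, where $u$ is any integer-valued utility given by a Boolean circuit.*

*Proof.* Depth-first backward induction answers each query in polynomial space. □

### 4.1 APPROXIMATE CERTIFICATES

Kaya et al. [2026] leave the case $k=1$ for future work. In that case, the grid cannot be avoided even when a margin in the returns is allowed.

**Theorem 4.3** (Certification up to a margin)**.** *Fix $d\ge1$ and let $k=1$. Consider episodic instances with $W=1$ and a rational $\epsilon>0$. Suppose that either some policy has $R^\pi\succeq_{\rm st}R^{\pi_0}+\epsilon\mathbf 1$, or case (No) holds. For all $C,\eta>0$, no algorithm distinguishes these cases in time $O(N^C\epsilon^{-(d-\eta)})$.*

The next result concerns an additive tolerance on the dominance gap, at every order.

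**Theorem 4.4** (The interior ORDO objective)**.** *Fix $d,k\ge1$. For episodic instances with $W=1$ and $\epsilon>0$ written in binary, distinguishing $\phi_k^*\le-\epsilon$ from $\phi_k^*=0$ is EXPTIME-hard. Moreover, there is $c=c(d,k)>0$ such that, for every $C$, no algorithm does so in time*

$$O\Big(N^C\exp\big(c\sqrt{\log(1/\epsilon)}\big)\Big). \tag{3}$$

In particular, no deterministic method with polynomial-time iterations approximates $\phi_k^*$ to accuracy $\epsilon$ within $\mathrm{poly}(N)\log(1/\epsilon)$ iterations on all instances.

### 4.2 UPPER BOUNDS

**Proposition 4.5** (Reward augmentation)**.** *The following hold for episodic instances.*

1. *For $k\le2$, non-dominatedness is decidable in exponential time, and in time $\mathrm{poly}(N,(W+1)^d)$ on integral instances.*
2. *For $W=1$ and $\epsilon\in(0,1)$, a policy with first-order margin at least $\operatorname{mar}(\pi_0)-\epsilon$ is computable in time $\mathrm{poly}(N,(2H/\epsilon)^d)$.*
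3. *For $W=1$ and every fixed $k$, the value $\phi_k^*$ is computable to accuracy $\epsilon$ in time $2^{\mathrm{poly}(N,\log(1/\epsilon))}$.*

Thus exact certification is EXPTIME-complete for $k\le2$. The exponents in Theorem 4.1, for $k\le2$, and in Theorem 4.3 are optimal up to a constant factor. The proofs for this section are in Appendices A–D.

## 5 INFINITE HORIZONS

The episodic bounds need competitors with memory. With an infinite horizon, two stationary policies suffice, and measuring violations relative to the incumbent's cdf does not help.

**Theorem 5.1** (Undecidability)**.** *Fix a rational $\gamma\in(0,1)$ and let $W=1/(1-\gamma)$. Consider infinite-horizon MDPs whose only decision is an initial choice between two actions, with returns $X$ and $Y$.*

1. *For $d=2$ and rewards in $\{0,1\}^2$, no algorithm distinguishes the following cases.*
   - *$X\succeq_{\rm st}Y$, and $F_X^k\le\frac12F_Y^k$ on $M\setminus\{W\mathbf 1\}$ for every $k$.*
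   - *For every $k$ and every $C$, some $m\in M$ has $F_X^k(m)>C\,F_Y^k(m)$.*
2. *For $d=1$, rewards in $[0,1]$, and any fixed $k\ge1$, it is undecidable whether $X\succeq_kY$.*

The proof is in Appendix E.

## 6 CONCLUSION

The dominance inequalities of a short episodic MDP can encode a computation nearly as long as the number of possible returns. The curse of dimensionality in exact SD certification therefore holds unconditionally for deterministic algorithms.

Several questions remain. For randomized algorithms, our reductions show only that polynomial time would imply BPP $=$ EXPTIME. The margin bound is proved for $k=1$, and its analogue for $k\ge2$ is open. Theorem 4.4 uses exponentially small tolerances, so it gives no superpolynomial bound when $\epsilon=1/\mathrm{poly}(N)$.

## References

A. Adachi, S. Iwata, and T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *Journal of the ACM*, 31(2), 1984.

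N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *ICALP*, 2019.

S. Cen, J. Mei, H. Dai, D. Schuurmans, Y. Chi, and B. Dai. Beyond expectations: Learning with stochastic dominance made practical. *Transactions on Machine Learning Research*, 2026.

A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1), 1981.

D. Chistikov, S. Kiefer, A. S. Murawski, and D. Purser. The big-O problem. *Logical Methods in Computer Science*, 18(1), 2022.

D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14(2), 2003.

L. Eeckhoudt and H. Schlesinger. Putting risk in its proper place. *American Economic Review*, 96(1), 2006.

N. Fijalkow, S. Kiefer, and M. Shirmohammadi. Trace refinement in labelled Markov decision processes. *Logical Methods in Computer Science*, 16(2), 2020.

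S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 62(4), 2015.

C. Haase and S. Kiefer. The odds of staying on budget. In *ICALP*, 2015.

W. B. Haskell and R. Jain. Stochastic dominance-constrained Markov decision processes. *SIAM Journal on Control and Optimization*, 51(1), 2013.

F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. *Journal of the ACM*, 13(4), 1966.

E. C. Kaya, K. Kaheman, J. M. Cloud, and A. Hashemi. Stochastic dominance driven first-order policy optimization for multi-objective reinforcement learning. In *UAI*, PMLR 337, 2026.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4), 1992.

C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

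N. Pippenger and M. J. Fischer. Relations among complexity measures. *Journal of the ACM*, 26(2), 1979.

B. Á. Pires et al. Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028, 2025.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

M. Randour, J.-F. Raskin, and O. Sankur. Percentile queries in multi-dimensional Markov decision processes. *Formal Methods in System Design*, 50, 2017.

W. Röpke et al. Distributional multi-objective decision making. In *IJCAI*, 2023.

## A ANALYSIS OF THE EMBEDDING

All episodic MDPs below record the time step in the state. We describe their discounted rewards, so "pay $r$" at time $t$ means a reward of $\gamma^{-t}r$. Short branches are padded with zero rewards.

**Definition A.1** (Rule game)**.** A rule game has positions $\{0,1\}^\ell$, distinct start and goal positions, and a list of $J$ rules. A rule consists of a set $I$ of bit indices and three patterns $u^0,u^1,u^2\in\{0,1\}^I$. A *move* $e$ is a rule together with an assignment $w$ of the bits outside $I$. Its source is $e^0$ and its targets are $e^1,e^2$, where $e^i:=(u^i,w)$.

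The player chooses a move whose source is the current position, and a fair coin selects the target. A play ends at the goal or at a position with no move. We require every play from the start to be finite. Let $f(v)$ be the supremum over strategies of the probability of reaching the goal from $v$, and let $\mathrm{val}:=f(\text{start})$.

Let $\nu_0$ and $\nu_1$ be the laws of a vector of $d$ independent $\mathrm{Binomial}(k,1/2)$ variables, conditioned on an even and an odd sum, respectively. Let $B_k$ be the $k$-fold convolution of the indicator of $[0,1)$. This function is nonnegative, vanishes outside $[0,k]$, and has integral one. Hence $B_k(t^*)\ge1/k$ for some $t^*\in[0,k]$. For $k=1$ we take $t^*=0$.

**Lemma A.2** (A local improvement)**.** *For all $m\in\mathbb{R}^d$,*

$$F_{\nu_1}^k(m)-F_{\nu_0}^k(m)=-2^{1-kd}\prod_{i=1}^dB_k(m_i). \tag{4}$$

*Proof.* Each parity has probability $1/2$. Thus $\nu_0-\nu_1$ gives mass $2^{1-kd}\prod_i(-1)^{j_i}\binom k{j_i}$ to the point $(j_1,\dots,j_d)$. Insert this into (1) and use the truncated-power formula

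$$B_k(t)=\frac1{(k-1)!}\sum_{j=0}^k(-1)^j\binom kj(t-j)_+^{k-1}.$$

The formula is immediate for $k=1$. It follows for all $k$ by induction from $B_{k+1}(t)=\int_{t-1}^tB_k$ and Pascal's rule. □

**Proposition A.3** (Embedding)**.** *Given a rule game and $d,k\ge1$, put*

$$b:=\lceil\ell/d\rceil,\qquad W_0:=(k+1)2^b,\qquad \kappa:=\big[(J+1)\,4^\ell\,(k2^k)^d\big]^{-1}.$$

*In time $\mathrm{poly}(\ell,J,d,k)$ one can construct an MDP $\mathcal M$ and an uncontrolled chain with return $Y$. Both have horizon $O(\ell+d)$, integer payments, and returns in $[0,W_0-1]^d$. They satisfy the following.*

1. *If $\mathrm{val}=1$, some policy of $\mathcal M$ has the same return distribution as $Y$. It uses only the state and the accumulated reward.*
2. *Every policy of $\mathcal M$ has $\mathcal{L}_k(R^\pi,Y,m)\ge\kappa(1-\mathrm{val})$ for some $m\in[0,W_0-1]^d$. For $k=1$, this $m$ can be chosen integral.*

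*Proof.* **Cells.** Give bit $j\in\{0,\dots,\ell-1\}$ the vector $\omega_j$ whose only nonzero entry is $(k+1)2^{j\bmod b}$, in coordinate $\lfloor j/b\rfloor+1$. Let $z(v):=\sum_jv_j\omega_j$. The map $z$ is injective and takes values in $(k+1)\mathbb{Z}^d$. So the cells $z(v)+[0,k]^d$ are pairwise disjoint, and they lie in $[0,W_0-1]^d$.

**The MDP.** Add a *restart* rule with a single move, whose source is the goal and whose targets both equal the start. Let $E\le(J+1)2^\ell$ count all moves. An episode of $\mathcal M$ has five stages.

1. Draw a rule with probability $2^{\ell-|I|}/E$ and keep it in the state.
2. For each $j\notin I$ in turn, draw a fair bit $w_j$ and pay $w_j\omega_j$. The state does not keep these bits.
3. The policy chooses $a\in\{0,1\}$. For the restart rule, only $a=1$ is available.
4. Draw $i\in\{0,1,2\}$ with probabilities $\frac12,\frac14,\frac14$, and pay $\sum_{j\in I}u^i_j\omega_j$.
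5. Pay a sample of $\nu_a$ if $i=0$, and a sample of $\nu_{1-a}$ otherwise.

Stage 5 takes $d$ steps: draw the first $d-1$ coordinates freely, track their parity, and condition the last. The construction therefore has polynomial size. The chain defining $Y$ is the same process with $a=0$ always, including for the restart rule.

**The dominance gap.** Stages 1 and 2 draw a uniformly random move $e$. At stage 3, the state and accumulated reward determine $e$. A policy thus amounts to arbitrary numbers $x_e:=\mathbb{P}(a=1\mid e)\in[0,1]$, with $x_{\rm restart}=1$. Define the net outflow

$$g(v):=\sum_ex_e\Big(\mathbb{I}\{e^0=v\}-\tfrac12\mathbb{I}\{e^1=v\}-\tfrac12\mathbb{I}\{e^2=v\}\Big). \tag{5}$$

After stage 4, the accumulated reward is $z(e^i)$. Therefore

$$\mathrm{Law}(R^\pi)-\mathrm{Law}(Y)=\frac1{2E}\sum_vg(v)\,\delta_{z(v)}*(\nu_1-\nu_0), \tag{6}$$

and Lemma A.2 gives

$$\mathcal{L}_k(R^\pi,Y,m)=-\frac{2^{-kd}}E\sum_vg(v)\prod_{i=1}^dB_k\big(m_i-z_i(v)\big). \tag{7}$$

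**Proof of 1.** No play from the start repeats a position, since otherwise an infinite play would exist. Backward induction therefore gives a strategy that reaches the goal surely. For each original move, let $x_e$ be the probability that this strategy uses $e$. Then (5) counts expected exits minus expected entries, with the restart move supplying one exit from the goal and one entry to the start. Hence $g=0$, and (6) proves the claim.

**Proof of 2.** Every original move satisfies $f(e^0)\ge\frac12f(e^1)+\frac12f(e^2)$. For the restart move, the left side exceeds the right by $1-\mathrm{val}$. Thus

$$\sum_vf(v)g(v)=\sum_ex_e\Big(f(e^0)-\tfrac12f(e^1)-\tfrac12f(e^2)\Big)\ge1-\mathrm{val}.$$

Since $0\le f\le1$ and $\sum_vg(v)=0$, it follows that

$$\sum_v(-g(v))_+=\sum_v(g(v))_+\ge1-\mathrm{val}.$$

Some position therefore has $-g(v)\ge2^{-\ell}(1-\mathrm{val})$. At $m=z(v)+t^*\mathbf 1$, only this position contributes to (7). Its contribution is at least $\kappa(1-\mathrm{val})$. □

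## B GAMES FOR EXPONENTIAL TIME

We describe games through *verifiers*. A verifier has a read-only input of length $n$, a binary work tape with $S\le\mathrm{poly}(n)$ cells, and $O(\log n)$ bits of control memory, which include its head positions. It may request a bit from the player or toss a public coin. It always halts, and it erases its memory before accepting.

Its configurations are the positions of a rule game with $\ell=S+O(\log n)$, whose goal is the accepting configuration. A step involves only the control memory and one tape cell. So one rule for each control content, scanned bit, and player's bit suffices. These rules can be listed in polynomial time.

**Lemma B.1** (A space-tight game)**.** *Let $L\in\mathrm{DTIME}(2^n)$. An input of length $n$ can be mapped in polynomial time to a rule game with $\ell=n+O(\log n)$, such that $\mathrm{val}=1$ if and only if the input is in $L$.*

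*Proof.* Take a multitape machine deciding $L$ within $T=2^s$ steps, where $s=n+O(1)$. Its heads start at cell $0$, and it idles after halting. Let $\tau(t)$ be its state and scanned symbols at time $t$. For tape $a$, let $h_a(t)$ be the head position, and let $\sigma_a(t,p)$ be the symbol at time $t$ in cell $h_a(t)+p$. Let $\rho(t)$ be the exponent of the largest power of two dividing $t$, with $\rho(0):=s+1$.

**Claims.** The verifier holds one claim at a time. A claim specifies the value of one of the following, for some $0\le t\le T$:

- (H) one bit of $h_a(t)\bmod2^{s+4}$;
- (S) a symbol $\sigma_a(t,p)$, where $|p|\le3\cdot2^{\rho(t)}$;
- (T) the tuple $\tau(t)$.

The restriction in (S) is what saves space. The lowest $\rho(t)$ bits of $t$ are zero, so their cells can hold the lowest $\rho(t)$ bits of $p$ in two's complement. The remaining three bits of $p$, the number $\rho(t)$, and all other data fit in the control memory. Thus $s+1$ work cells suffice.

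To *look up* a quantity, the verifier asks the player for its value and tosses a coin. On heads, it trusts the value and continues. On tails, it abandons its current task and checks the announced value as a new claim. The verifier begins by looking up $\tau(T)$, and if it trusts the value, it accepts exactly when the state is accepting.

**Checking a claim.** Claims with $t=0$ are checked directly against the input. For $t>0$ there are four cases. In each, the verifier either passes to an equivalent claim, or computes the value and accepts exactly when it matches.

1. For (T), look up $\tau(t-1)$, which determines the state. Then look up $\sigma_a(t,0)$ for each tape.
2. For (H), look up $\tau(t-1)$, which determines the head move. Then look up the bits of $h_a(t-1)$ from low to high, keeping only a carry.
3. For (S) with $|p|\le1$, look up $\tau(t-1)$ and let $\Delta\in\{-1,0,1\}$ be the head move. If $p+\Delta=0$, the value is the symbol just written. Otherwise pass to $\sigma_a(t-1,p+\Delta)$, which is allowed because $|p+\Delta|\le2$.
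4. For (S) with $|p|\ge2$, let $i$ be the largest integer with $i\le\rho(t)$ and $2^i<|p|$. Put $t':=t-2^i$. During $[t',t]$, the head stays within distance $2^i$ of $h_a(t)$, so the cell is untouched. Pass to $\sigma_a(t',p')$, where $p':=p+h_a(t)-h_a(t')$.

The new claim in case 4 is allowed. If $i<\rho(t)$, then $|p|\le2^{i+1}$, so $|p'|\le3\cdot2^i$, and $\rho(t')=i$. If $i=\rho(t)$, then $|p'|\le4\cdot2^i$ and $\rho(t')\ge i+1$.

Case 4 also respects the space bound. We have $|p|,|p'|\le2^{i+2}$, so it suffices to compute modulo $2^{i+4}$. Both $t$ and $t'$ are multiples of $2^i$, which leaves $i$ work cells for the low bits of $p$. Four more bits go in the control memory. The verifier overwrites $p$ with $p'$ from low to high, looking up one bit of each head position at a time and keeping a bounded carry. If it abandons the task, it clears the low cells and recovers $t$ or $t'$ in place.

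**Correctness.** Order claims by time, and within one time by (H) $<$ (S) $<$ (T). Every check refers only to smaller claims, so all plays are finite. By induction in this order, a truthful player wins surely from a true claim.

Now suppose a claim is false. If the player announces a false value, that value is checked with positive probability. If all announced values are true, then with positive probability all are trusted, and the verifier rejects or passes to a smaller false claim. By induction, the player's best winning probability is below one. □

**Lemma B.2** (A game with a constant gap)**.** *Let $L\in\mathrm{DTIME}(2^n)$. An input of length $n$ can be mapped in polynomial time to a rule game with $\ell=O(n^2)$, such that $\mathrm{val}=1$ for inputs in $L$ and $\mathrm{val}\le1/2$ otherwise.*

*Proof.* We follow the layered verification of Goldwasser et al. [2015], using constant-degree polynomials so that the verifier can store each message.

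Simulate a one-tape machine for $L$ by a cellular automaton on a cycle of $2^s$ cells, run for $T=2^s$ steps, with $s=O(n)$. Its rows obey $y_{t+1}(v)=\psi(y_t(v-1),y_t(v),y_t(v+1))$ over a fixed alphabet $\Sigma$. The input is in $L$ exactly when $y_T(0)$ is a designated symbol.

Embed $\Sigma$ in the field $\mathbb{F}$ of order $4^s$. Interpolate $\psi$ by a polynomial of degree less than $|\Sigma|$ in each variable. Identify cells with $\{0,1\}^s$, and let $\tilde y_t$ be the multilinear extension of $y_t$. Let $A(z,u,v,w)$ be the multilinear extension of the indicator of $(u,v,w)=(z-1,z,z+1)$. Then

$$\tilde y_{t+1}(z)=\sum_{u,v,w\in\{0,1\}^s}A(z,u,v,w)\,\psi\big(\tilde y_t(u),\tilde y_t(v),\tilde y_t(w)\big), \tag{8}$$

because both sides are multilinear in $z$ and agree on $\{0,1\}^s$.

The sum-check protocol [Lund et al., 1992] reduces a claimed sum over $\{0,1\}^r$, of a polynomial with individual degrees at most $q$, to its claimed value at a random point. It uses public coins and stores $O(r+q)$ field elements. A truthful player turns a true claim into a true claim. A false claim leads to rejection or another false claim, except with probability $rq/|\mathbb{F}|$.

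The verifier holds three claimed values of $\tilde y_{t+1}$. Initially these are three copies of the acceptance claim. It forms a uniformly random linear combination of them and applies sum-check to the corresponding combination of (8). The player then supplies the three values of $\tilde y_t$ needed at the final point. The verifier checks that they give the claimed value, and keeps only these three new claims. At $t=0$, it checks them against the input.

The verifier can construct $\mathbb{F}$ by search and evaluate $A$ and $\tilde y_0$ by direct summation. So $O(s)$ field elements, or $O(n^2)$ bits, suffice. Truthful play wins surely on inputs in $L$. On other inputs, the acceptance probability is at most $T(1+3s|\Sigma|)/4^s$, which is at most $1/2$ once $s$ is large enough. □

## C PROOFS OF THE LOWER BOUNDS

We use two standard facts. By padding, $\mathrm{DTIME}(2^n)$ contains an EXPTIME-complete language. By the time hierarchy theorem for multitape machines [Hennie and Stearns, 1966], it also contains a language outside $\mathrm{DTIME}(2^{(1-\delta)n})$ for every $\delta>0$.

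Each reduction adds an initial choice between two branches. The incumbent takes a branch built from $Y$, and the *challenger* branch is built from $\mathcal M$. If a policy takes the challenger branch with probability $\alpha$, its dominance gap is $\alpha$ times its conditional gap in that branch. In all three reductions, $N=\mathrm{poly}(n)$.

*Proof of Theorem 4.1.* Apply Lemma B.1 and Proposition A.3, and put $W:=4W_0$. With probability $1/2$, each branch runs its process. Otherwise the incumbent branch pays $W_0\mathbf 1$ and the challenger branch pays $3W_0\mathbf 1$.

If $\mathrm{val}=1$, the challenger can reproduce the law of $Y$ in the first event, and it gains $2W_0\mathbf 1$ in the second. Case (Yes) follows.

If $\mathrm{val}<1$, observe that the two added atoms do not affect either cdf on $[0,W_0-1]^d$. By Proposition A.3, every policy with $\alpha>0$ has a positive gap there. Case (No) follows. This proves part 1.

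For fixed $d$ and $k$,

$$W^d\le(8(k+1))^d\,2^\ell\le2^n\mathrm{poly}(n). \tag{9}$$

An algorithm as in part 2, with $\eta<d$ without loss of generality, would decide every language in $\mathrm{DTIME}(2^n)$ in time $2^{(1-\eta/d)n}\mathrm{poly}(n)$. This contradicts the hierarchy theorem. For part 3, take $d=\ell=n+O(\log n)$. Then $b=1$ and $W=8(k+1)$, and the same contradiction results. □

*Proof of Theorem 4.3.* Use Lemma B.1 and Proposition A.3 with $k=1$. The incumbent branch returns $Y$. The challenger branch runs $\mathcal M$ and pays an additional $\frac12\mathbf 1$. If $\mathrm{val}=1$, it can attain the law of $Y+\frac12\mathbf 1$.

If $\mathrm{val}<1$, every policy $\pi$ of $\mathcal M$ has a positive gap at an integer point $m$. Since $R^\pi$ and $Y$ are integer valued,

$$\mathcal{L}_1\big(R^\pi+\tfrac12\mathbf 1,\,Y,\,m+\tfrac12\mathbf 1\big)=\mathcal{L}_1(R^\pi,Y,m)>0.$$

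So case (No) holds. Divide all rewards by $W_0$ and set $\epsilon:=1/(2W_0)$. By (9), $\epsilon^{-d}\le2^n\mathrm{poly}(n)$, and the hierarchy theorem applies as before. □

*Proof of Theorem 4.4.* Use Lemma B.2 and Proposition A.3. Transform both returns by $x\mapsto\frac14\mathbf 1+x/(2W_0)$. This sends $[0,W_0-1]^d$ into $[1/4,3/4]^d$ and multiplies dominance gaps by $(2W_0)^{-(k-1)d}$. Put

$$\theta:=\tfrac14\,\kappa\,(2W_0)^{-(k-1)d},\qquad \epsilon:=\theta\,c_k\,4^{-(k-1)d}.$$

With probability $1-\theta$, each branch runs its transformed process. Otherwise the incumbent branch pays $0$ and the challenger branch pays $\mathbf 1$. On $[1/4,3/4]^d$, these atoms contribute $-\theta c_k\prod_im_i^{k-1}\in[-\theta,-\epsilon]$ to the challenger's gap.

If $\mathrm{val}=1$, the rest of the gap can be made zero, so $\phi_k^*\le-\epsilon$. If $\mathrm{val}\le1/2$, every challenger policy has a gap of at least $2\theta(1-\theta)-\theta>0$ somewhere in the interior box. Then $\phi_k^*=0$, attained by the incumbent.

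Finally, $\log(1/\epsilon)=O(n^2)$ for fixed $d,k$. This gives EXPTIME-hardness. For small $c$, the time in (3) is at most $2^{n/2}\mathrm{poly}(n)$, which the hierarchy theorem excludes. □

## D PROOF OF THE UPPER BOUNDS

*Proof of Proposition 4.5.* In an integral instance, augment the state with the time and the accumulated reward. Every history-dependent policy has the same state-action marginals as a Markov policy of the augmented MDP [Puterman, 1994, Theorem 5.5.1]. The achievable return laws are therefore the terminal marginals of an occupancy-measure polytope, described by $\mathrm{poly}(N,(W+1)^d)$ variables and linear constraints. Each gap $\mathcal{L}_k(R^\pi,R^{\pi_0},m)$ is affine in these variables. Clearing denominators makes any instance integral, with $W\le2^{\mathrm{poly}(N)}$.

1. For $k=1$, the gap is constant on half-open unit cells. For $k=2$, it is multi-affine on closed unit cells. Impose a nonpositive gap at each point of $\{0,\dots,W\}^d$, and minimize the sum of these gaps. The incumbent is dominated exactly when the optimum is negative.

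2. Round each discounted reward down to a multiple of $\delta:=\epsilon/(4H)$. The rounded return satisfies $\hat R\le R\le\hat R+\frac\epsilon4\mathbf 1$. So a policy with margin $s$ for either kind of return has margin at least $s-\epsilon/4$ for the other. For each $s\in\delta\mathbb{Z}\cap[-1,1]$, test by linear programming whether margin $s$ is feasible for the rounded returns. The largest feasible $s$ yields a policy with true margin at least $\operatorname{mar}(\pi_0)-\epsilon/2-\delta$.

3. For $k=1$, clear the denominators of the rewards and of the interior box, and minimize the largest gap over the resulting grid. For $k\ge2$, the gap is $2d$-Lipschitz in the sup norm on $[0,1]^d$. It then suffices to minimize the largest gap over a grid of mesh $\epsilon/(2d)$ in the interior box. Both linear programs have exponential size. □

## E ANALYSIS OF THE INFINITE HORIZON

A labelled Markov chain emits a letter at each transition until it reaches a final state. We use the following result of Chistikov et al. [2022, Construction 4.5 and Lemmas 4.4 and 4.6]. Given two finite labelled Markov chains with rational probabilities and word distributions $p$ and $q$, no algorithm distinguishes

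$$\text{(a) } p(w)\le2q(w)\text{ for all }w,\qquad\text{(b) for every }C,\text{ some }w\text{ has }p(w)>Cq(w).$$

The chains in their construction terminate almost surely.

*Proof of Theorem 5.1.* Encode each letter, and an end marker, by distinct binary strings of equal length. Words then have prefix-free codes. Let $|w|$ be the code length of $w$.

Choose an integer $K$ with $\beta:=\gamma^K\le1/3$. As a chain runs, give reward $(1,0)$ or $(0,1)$ at time $Kj$ according to bit $j$ of the code, starting from $j=0$. Give zero reward at all other times. Let $z(w)$ be the resulting return, and let $\lambda_w:=\beta^{|w|}$.

If the codes of $w$ and $w'$ first differ at bit $j$, then $j<|w|$. One coordinate of $z(w')$ exceeds that of $z(w)$ by at least

$$\beta^j-\frac{\beta^{j+1}}{1-\beta}\ge\frac{\beta^j}2>\lambda_w. \tag{10}$$

Hence the orthant below $m_w:=z(w)+\lambda_w\mathbf 1$ contains no $z(w')$ with $w'\ne w$. Both coordinates of $m_w$ are smaller than $1/(1-\beta)\le W$.

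**Part 1.** Let $Y=z(w)$ with $w\sim q$. With probability $1/4$, let $X=z(w)$ with $w\sim p$. Otherwise give reward $(1,1)$ forever, so that $X=W\mathbf 1$.

In case (a), $\mathbb{P}(X=z(w))\le\frac12\mathbb{P}(Y=z(w))$ for every $w$. We can therefore couple the returns so that $X$ equals either $Y$ or $W\mathbf 1$. The atom at $W\mathbf 1$ contributes nothing to any cdf on $M\setminus\{W\mathbf 1\}$, so $F_X^k\le\frac12F_Y^k$ there.

In case (b), the conclusion follows from

$$F_X^k(m_w)=\tfrac14c_k\lambda_w^{2(k-1)}p(w),\qquad F_Y^k(m_w)=c_k\lambda_w^{2(k-1)}q(w).$$

**Part 2.** Keep only the first coordinate. At time $K|w|$, give one further reward $Z/k$, where $Z$ has law $\nu_0$ or $\nu_1$ with $d=1$. The return lies in $z_1(w)+[0,\lambda_w]$. The first inequality of (10) shows that these intervals are pairwise disjoint.

For $X$, draw $w\sim q$ and $Z\sim\nu_1$ with probability $2/3$. Otherwise draw $w\sim p$ and $Z\sim\nu_0$. Define $Y$ in the same way with $\nu_0$ and $\nu_1$ exchanged. By Lemma A.2 and scaling,

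$$\mathcal{L}_k(X,Y,m)=-\frac{2^{1-k}}3\sum_w\big(2q(w)-p(w)\big)\Big(\frac{\lambda_w}k\Big)^{k-1}B_k\Big(\frac{k\,(m-z_1(w))}{\lambda_w}\Big).$$

The summands have disjoint supports in $M$. Hence $X\succeq_kY$ exactly when (a) holds. □
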